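# Approximate Linear Programming for Average Cost MDPs: Error Bounds Localized to Near Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a linear program with $K$ basis functions can estimate the optimal average cost of a finite MDP. The known bound, due to Veatch, is proportional to the best fit error $\varepsilon$ for the differential cost. It applies to an LP that contains the stationary distribution of an optimal policy. We construct an LP that uses the value of $\varepsilon$ instead of that distribution. Its error bound is at most half of the known one, and a second bound counts only the states where the optimal action is nearly tied with another. The error is therefore $O(K^\gamma\varepsilon^{1+\gamma})$ under a margin condition with exponent $\gamma$. Without near ties it is arbitrarily small, even though the basis is inexact. No mixing time appears. We also give a sampled version and show that its dependence on the frequency of near ties is optimal up to logarithmic factors.

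## 1 Introduction

Approximate linear programming (ALP) restricts the value function of a Markov decision problem (MDP) to the span of a few basis functions and finds the coefficients by linear programming. It goes back to Schweitzer and Seidmann [17]. For discounted cost, de Farias and Van Roy [5] and Desai et al. [8] bound its error by a multiple of the smallest error attainable with the basis.

Veatch [18, Theorem 2] obtained such a guarantee for average cost. Let $\varepsilon$ be the best fit error for the differential cost, in the max-norm weighted by a function $\psi\ge1$. His estimate $\lambda_L^*$ of the optimal average cost $\lambda^*$ satisfies

$$|\lambda_L^*-\lambda^*|\le 2\varepsilon(1+\beta)\,\pi^*\psi . \tag{1}$$

Here $\pi^*$ is the stationary distribution of an optimal policy and $\beta\ge1$ bounds the expected growth of $\psi$ in one step. This result has two limitations. The objective of the LP contains $\pi^*$, which is unknown. Also, approximation error is charged in every state, including states where the right action is obvious.

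This paper removes both limitations. Given $\psi$ and $\varepsilon$, or an upper bound on $\varepsilon$, we construct an LP in $K+1$ variables whose value $\hat\lambda$ satisfies

$$0\le\hat\lambda-\lambda^*\le\min\big\{\,2\varepsilon\,\pi^*\psi,\ \ \eta+6\varepsilon(1+\beta)\,\pi^*(\psi\mathbf 1_D)\,\big\}. \tag{2}$$

The tolerance $\eta$ is arbitrary. The set $D$ consists of the states whose second best action is within $O(K\varepsilon\beta\psi)$ of the best. The construction does not use $D$ or any distribution on the states.

The LP has the usual one-step constraints, suitably relaxed, and a few constraints that follow a greedy policy up to a stopping time. The key step is to generate these at points deep inside the feasible region. At such a point, an action that looks good must be nearly optimal.

Generating the constraints for (2) involves optimal stopping. We show that one explicit stopping rule suffices, at the price of a logarithmic factor, and that it can be implemented by simulation. A lower bound shows that the resulting error is nearly the best possible.

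Several ingredients are borrowed. Relaxing constraints by a multiple of $\psi$ is the cost shaping of de Farias and Van Roy [7], and the first bound in (2) is a simple variation on it. Multistep constraints appear in Petrik and Zilberstein [15] and Wang et al. [19]. Testing an optimistic parameter by rollouts is used by Weisz et al. [20]. We also use shallow ellipsoid cuts [11], constraint sampling [6], and the action gap condition of Farahmand [10]. To our knowledge, the localized bounds are new.

Section 2 gives notation and Section 3 constructs the LP. Section 4 proves (2). Section 5 treats explicit stopping rules, sampling and the lower bound. Section 6 compares the results with earlier ones, and Section 7 discusses what remains open. The longer proofs are in the Appendix.

## 2 Average cost MDPs

The state space $\mathcal S$ and action sets $\mathcal A(x)$ are finite. Action $a$ in state $x$ costs $g(x,a)\ge0$ and leads to $y$ with probability $p_a(x,y)$. Write $(P_af)(x)=\sum_yp_a(x,y)f(y)$. For a stationary policy $u$, let $P_u$ be its transition matrix and $E_{x,u}$ the expectation from initial state $x$.

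As in [18], the average cost of each stationary policy is assumed not to depend on the initial state. Then Bellman's equation

$$Th^*-h^*=\lambda^*\mathbf 1,\qquad (Th)(x)=\min_a\{g(x,a)+(P_ah)(x)\},$$

has a solution; see Puterman [16, Chapters 8 and 9]. Fix a solution $h^*$, a policy $u^*$ attaining the minimum, and a stationary distribution $\pi^*$ of $P_{u^*}$, written as a row vector. Define

$$\Delta(x,a)=g(x,a)+(P_ah^*)(x)-h^*(x)-\lambda^*\ge0,\qquad \Gamma(x)=\min_{a\ne u^*(x)}\Delta(x,a).$$

We call $\Gamma(x)$ the *gap* at $x$. It is infinite if $x$ has only one action.

For a function $\psi\ge1$, let

$$\|f\|_{\infty,1/\psi}=\max_x\frac{|f(x)|}{\psi(x)},\qquad \beta=\max_{x,a}\frac{(P_a\psi)(x)}{\psi(x)}.$$

Since $\pi^*P_{u^*}\psi=\pi^*\psi$, we have $\beta\ge1$.

## 3 Approximate linear programs with stopped constraints

Let $\Phi r=\sum_{k=1}^Kr_k\phi_k$, with the basis scaled so that $\sum_k|\phi_k(x)|\le1$. In (1), $\lambda_L^*$ is the value of $\lambda$ at an optimum of

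$$\text{(LSALP)}\qquad\max_{\lambda,r,s}\ \lambda-2\pi^*s\quad\text{s.t.}\quad T\Phi r-\Phi r+s\ge\lambda\mathbf 1,\quad s\ge0 .$$

Our inputs are instead $\psi$ and a number $\varepsilon>0$ such that

$$\|h^*-\Phi r^\circ\|_{\infty,1/\psi}\le\varepsilon \tag{3}$$

for some unknown $r^\circ$. We also take a tolerance $0<\eta\le\varepsilon$ and a crude bound $B$ on $g$, $\varepsilon\psi$ and $\|r^\circ\|_\infty$. The value of $B$ affects only the amount of computation.

For $\theta=(\lambda,r)$, define the residual and the slack by

$$b_\theta(x,a)=g(x,a)-\lambda+P_a(\Phi r+\varepsilon\psi)(x)-(\Phi r+\varepsilon\psi)(x),\qquad \ell_\theta(x,a)=b_\theta(x,a)+2\varepsilon\psi(x).$$

A policy $u$ is *greedy* for $\theta$ if $u(x)$ minimizes $b_\theta(x,\cdot)$ for every $x$. Stationarity of $\pi^*$ gives

$$\sum_x\pi^*(x)\,b_\theta(x,u^*(x))=\lambda^*-\lambda, \tag{4}$$

and the scaling of the basis gives

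$$b_{(\lambda,r)}\ge b_{(\lambda',r')}\quad\text{whenever}\quad\lambda'-\lambda\ge2\|r-r'\|_2. \tag{5}$$

The *one-step constraints* are $\ell_\theta(x,a)\ge0$. A state $x$, a policy $u$ and a bounded stopping time $\tau$ define the *stopped constraint*

$$E_{x,u}\sum_{t<\tau}b_\theta(x_t,u(x_t))+2\varepsilon\psi(x)\ge0. \tag{6}$$

For fixed $x,u,\tau$ it is linear in $\theta$. The allowance $2\varepsilon\psi(x)$ is granted only once, however large $\tau$ is.

**Lemma 1** *The point $\theta^\circ=(\lambda^*,r^\circ)$ satisfies every stopped constraint, and $\ell_{\theta^\circ}\ge\Delta$.*

**Proof.** Let $z=\Phi r^\circ+\varepsilon\psi-h^*$. By (3), $0\le z\le2\varepsilon\psi$. Also

$$b_{\theta^\circ}(x,a)=\Delta(x,a)+(P_az)(x)-z(x),$$

which gives $\ell_{\theta^\circ}\ge\Delta$. Since $\tau$ is bounded, the terms in $z$ telescope in expectation. Hence the expected sum in (6) is at least $E_{x,u}z(x_\tau)-z(x)\ge-2\varepsilon\psi(x)$. ■

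For a finite collection $\mathcal C$ of these constraints, consider

$$\begin{aligned}\text{LP}(\mathcal C)\qquad\max_{\theta=(\lambda,r)}\ \ &\lambda\\ \text{s.t.}\ \ &\ell_\theta\ge0,\quad\|r\|_\infty\le B,\quad\theta\text{ satisfies }\mathcal C.\end{aligned}$$

Its value is at least $\lambda^*$ by Lemma 1. Any one-step constraint shows that its value is at most $5B$.

The collection $\mathcal C$ starts empty and is enlarged by the following routine.

**Search($\lambda$).** Let $\mathcal E\subset\mathbb R^K$ be the ball of radius $2\sqrt KB$ about the origin. Repeat the steps below at most

$$N=\big\lceil8K(K+2)\ln(64\sqrt KB/\eta)\big\rceil+1$$

times. In each iteration $c$ is the center of $\mathcal E$, $\theta=(\lambda,c)$, and $u$ is greedy for $\theta$.

1. If $|c_k|>2B$ for some $k$, cut with the violated side of $|r_k|\le2B$.
2. Otherwise, if $\max_{r\in\mathcal E}\ell_{(\lambda,r)}(x,a)>(2K+1)\ell_\theta(x,a)$ for some $(x,a)$, add this one-step constraint to $\mathcal C$ and cut with it.
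3. Otherwise, if $\theta$ violates (6) for the policy $u$ and some $x$ and $\tau$, add this constraint to $\mathcal C$ and cut with it.
4. Otherwise *accept* $\theta$ and stop.

To *cut* is to replace $\mathcal E$ by a smaller ellipsoid, given by (13) in the Appendix. It contains every $r\in\mathcal E$ for which $(\lambda,r)$ satisfies the constraint. If there is no such $r$, the search ends. Step 2 may cut with a constraint that the center satisfies, and this keeps accepted points away from the boundary. The next lemma is proved in the Appendix.

**Lemma 2** *Suppose $\theta'=(\lambda',r')$ has $\|r'\|_\infty\le B$ and $\lambda'\ge\lambda+\eta/16$, and satisfies every constraint added by Search($\lambda$). Then the search accepts a point $\theta$, and $\ell_{\theta'}\le(2K+1)\ell_\theta$.*

**The estimate.** Let $w_i=5B(3/4)^i$ and let $I$ be the first index with $w_I\le\eta$. Let $\lambda_0$ be the value of LP($\emptyset$). For $i=0,\dots,I-1$, run Search($\lambda_i-w_i/2$) and let $\lambda_{i+1}$ be the value of the enlarged LP($\mathcal C$). The estimate is $\hat\lambda=\lambda_I$.

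In total, at most $IN=O(K^2\log^2(2KB/\eta))$ constraints are generated, regardless of the number of states.

## 4 A localized error bound

Set $L=8K+4$. We first show that if the estimate is too high, then at some accepted point the computable slack $\ell_\theta$ controls the unknown quantity $\Delta$.

**Lemma 3** *If $\hat\lambda>\lambda^*+\eta$, then one of the searches accepts a point $\theta=(\lambda,c)$ such that*

$$\hat\lambda-\lambda^*\le3(\lambda-\lambda^*)\qquad\text{and}\qquad\Delta\le L\,\ell_\theta .$$

**Proof.** The errors $e_i=\lambda_i-\lambda^*$ are nonincreasing, with $e_0\le w_0$ and $e_I>w_I$. So there is an $i<I$ with $e_i\le w_i$ and $e_{i+1}>\frac34w_i$. Consider the search at $\lambda=\lambda_i-w_i/2$.

Let $\theta_{i+1}$ be optimal for the LP after this search, and put

$$\theta'=(\lambda',r')=\tfrac34\theta_{i+1}+\tfrac14\theta^\circ .$$

This point is feasible for that LP, so it satisfies every constraint added by the search. Moreover,

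$$\lambda'-\lambda=\tfrac34e_{i+1}-e_i+\tfrac12w_i>\tfrac1{16}w_i>\tfrac1{16}\eta.$$

By Lemma 2 the search accepts a point $\theta$. Using Lemma 1 and $\ell_{\theta_{i+1}}\ge0$,

$$\tfrac14\Delta\le\tfrac14\ell_{\theta^\circ}\le\ell_{\theta'}\le(2K+1)\ell_\theta .$$

Finally, $w_i<\frac43e_{i+1}\le\frac43e_i$, so $\lambda-\lambda^*=e_i-w_i/2>e_i/3\ge e_I/3$. ■

Define the set of *near ties*

$$D=\{x:\ \Gamma(x)\le2L\varepsilon(1+\beta)\psi(x)\}.$$

**Theorem 1** *If (3) holds, then*

$$0\le\hat\lambda-\lambda^*\le\min\big\{\,2\varepsilon\,\pi^*\psi,\ \ \eta+6\varepsilon(1+\beta)\,\pi^*(\psi\mathbf 1_D)\,\big\}.$$

**Proof.** Lemma 1 gives $\hat\lambda\ge\lambda^*$. Every feasible $\theta$ has $b_\theta\ge-2\varepsilon\psi$, so (4) gives $\hat\lambda-\lambda^*\le2\varepsilon\pi^*\psi$.

For the second bound, let $\theta=(\lambda,c)$ be any accepted point with $\Delta\le L\ell_\theta$, and let $u$ be its greedy policy. Define

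$$W(x)=\inf_\tau E_{x,u}\sum_{t<\tau}b_\theta(x_t,u(x_t)),$$

where the infimum is over bounded stopping times. The choice $\tau=0$ gives $W\le0$, and passing step 3 gives $W\ge-2\varepsilon\psi$. Taking one step and then stopping nearly optimally shows that

$$W(x)\le b_\theta(x,u(x))+(P_uW)(x). \tag{7}$$

Let $\rho(x)=b_\theta(x,u^*(x))+(P_{u^*}W)(x)-W(x)$. By (4) and stationarity, $\pi^*\rho=\lambda^*-\lambda$. If $u(x)=u^*(x)$, then $\rho(x)\ge0$ by (7). If $u(x)\ne u^*(x)$, then greediness and the bounds on $W$ give

$$\begin{aligned}\rho(x)&\ge b_\theta(x,u(x))-2\varepsilon\beta\psi(x)\\&=\ell_\theta(x,u(x))-2\varepsilon(1+\beta)\psi(x)\\&\ge\Gamma(x)/L-2\varepsilon(1+\beta)\psi(x).\end{aligned}$$

Therefore

$$\lambda-\lambda^*\le\sum_{x:\,u(x)\ne u^*(x)}\pi^*(x)\Big[2\varepsilon(1+\beta)\psi(x)-\frac{\Gamma(x)}L\Big]. \tag{8}$$

The bracket is negative outside $D$, so the right side is at most $2\varepsilon(1+\beta)\pi^*(\psi\mathbf 1_D)$. If $\hat\lambda\le\lambda^*+\eta$ there is nothing more to prove. Otherwise, apply (8) to the point given by Lemma 3. ■

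Theorem 1 makes no assumption about the gaps. To see what it gives when small gaps are rare, take $\psi=\mathbf 1$ and suppose that the margin condition

$$\pi^*\{x:\Gamma(x)\le t\}\le c_0t^\gamma\qquad\text{for all }t\ge\varepsilon$$

holds. Then

$$0\le\hat\lambda-\lambda^*\le\eta+12c_0(4L)^\gamma\varepsilon^{1+\gamma}. \tag{9}$$

When the optimal policy avoids near ties altogether, the policy itself can be recovered.

**Corollary 1** *Suppose (3) holds and $\pi^*(D)=0$. Then $0\le\hat\lambda-\lambda^*\le\eta$. If also*

$$2\eta<\min_{x:\,\pi^*(x)>0}\pi^*(x)\big[\Gamma(x)/L-2\varepsilon(1+\beta)\psi(x)\big],$$

*then Search($\hat\lambda-2\eta$) accepts a point whose greedy policy is average cost optimal.*

**Proof.** The first statement follows from Theorem 1. Thus $\lambda=\hat\lambda-2\eta$ lies in $[\lambda^*-2\eta,\lambda^*-\eta]$. Lemmas 1 and 2, with $\theta'=\theta^\circ$, show that the search accepts a point with $\Delta\le L\ell_\theta$, so (8) holds.

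If the greedy policy $u$ differed from $u^*$ anywhere on the support of $\pi^*$, then (8) would give $\lambda-\lambda^*<-2\eta$, a contradiction. Hence $\pi^*$ is stationary for $u$, and the average cost of $u$ is $\lambda^*$. ■

The tolerance in Corollary 1 may be very small, but it enters the number of generated constraints only through its logarithm.

## 5 Error bounds using simulation

Step 3 ranges over all stopping times, so it amounts to an optimal stopping problem for the greedy chain. We now replace it by a single rule that can be simulated.

Fix integers $q\ge2$ and $j\ge1$, and a truncation level $m$ with $1\le m\le B/\varepsilon$. Put $n=q^j$ and $M=2m\varepsilon$. Given $\theta$ and its greedy policy $u$, define *blocks* of steps recursively.

- A level 0 block is one step under $u$. It always completes.
- Let $W_k(x)$ be the expected sum of $b_\theta$ over a level $k$ block started at $x$. Choose any set $G_k$ with
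$$\{W_k\le M\}\subseteq G_k\subseteq\{W_k\le2M\}. \tag{10}$$
- A level $k+1$ block runs $q$ level $k$ blocks in succession. Before each one, it *aborts* if the current state is outside $G_k$. It also aborts as soon as one of them aborts. Otherwise it *completes*.

A completed level $j$ block has $n$ steps. The next lemma replaces (7). Its proof, in the Appendix, uses the fact that each abort reveals a residual large enough to pay for starting again.

**Lemma 4** *For any $\theta=(\lambda,r)$ with greedy policy $u$, let*

$$D'=\{x\in G_0:u(x)\ne u^*(x)\},\qquad v=\big(-M-\min\{W_0,W_j\}\big)^+.$$

*Then $\lambda-\lambda^*\le\pi^*v+M\big(q^{-j}+3jq\,\pi^*(D')\big)$.*

Let $D_m=\{x:\Gamma(x)\le2L\varepsilon(2m+\psi(x))\}$.

**Theorem 2** *Suppose (3) holds and step 3 uses only the stopping time at which a level $j$ block ends. Then $0\le\hat\lambda-\lambda^*\le2\varepsilon\pi^*\psi$, and*

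$$0\le\hat\lambda-\lambda^*\le\eta+6\varepsilon\Big[\pi^*(\psi-m)^++m\big(q^{-j}+3jq\,\pi^*(D_m)\big)\Big]. \tag{11}$$

**Proof.** The first bound and Lemmas 2 and 3 do not depend on which stopping times are tested. Assume $\hat\lambda>\lambda^*+\eta$ and take $\theta$ from Lemma 3.

Passing step 2 implies $\ell_\theta\ge0$, so $W_0\ge-2\varepsilon\psi$. Passing step 3 implies $W_j\ge-2\varepsilon\psi$. Hence $v\le2\varepsilon(\psi-m)^+$. For $x\in D'$, (10) gives

$$\Gamma(x)\le L\,\ell_\theta(x,u(x))\le L\big(2M+2\varepsilon\psi(x)\big),$$

so $D'\subseteq D_m$. Lemmas 3 and 4 now give (11). ■

For example, let $\psi=\mathbf 1$, $m=1$, and $\pi^*(D_1)\le p$ with $0<p\le\frac12$. Take $\eta=\varepsilon p$, $q=2$ and $j=\lceil\log_2(1/p)\rceil$. Then

$$\hat\lambda-\lambda^*=O\big(\varepsilon p\log(1/p)\big). \tag{12}$$

For fixed $j$, the choice $q=\lceil p^{-1/(j+1)}\rceil$ gives $O(j\varepsilon p^{j/(j+1)})$.

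Like (LSALP), the LPs above have constraints for every state. To avoid examining all of them, suppose we can draw states from a distribution $\nu$ with $\pi^*\le C\nu$, for a known constant $C$. A *query* is either a draw from $\nu$ or a visit to a chosen state $x$. For each action $a$, a visit returns:

- the cost $g(x,a)$;
- the values at $x$ of $\phi_k$, $P_a\phi_k$, $\psi$ and $P_a\psi$;
- one sampled next state.

Let $A=\max_x|\mathcal A(x)|$. The next two theorems are proved in the Appendix.

**Theorem 3** *Suppose (3) holds and $\pi^*\le C\nu$. For $0<\delta<1$, let $Z=AKCn(B/\eta)\ln(3|\mathcal S|/\delta)$. A sampled version of the construction makes $Z^{O(j)}$ queries and satisfies (11) with probability at least $1-\delta$.*

The constant $C$ affects the number of queries but not the error. The number of queries is polynomial for each fixed $j$, and quasi-polynomial for the choice that gives (12). The product $\varepsilon p$ in (12) cannot be substantially reduced with such a budget.

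**Theorem 4** *Let $\varepsilon>0$, $0<p\le\frac12$ and $Q\ge1$. For every algorithm that makes at most $Q$ queries, there are a unichain MDP and a distribution $\nu$ with*

$$|\mathcal S|=O(Q^3),\quad A=2,\quad\Phi=0,\quad\psi=\mathbf 1,\quad\|h^*\|_\infty\le\varepsilon,\quad\pi^*\le2\nu,\quad\pi^*\{\Gamma<\infty\}\le p,$$

*on which the algorithm's estimate of $\lambda^*$ has error at least $\varepsilon p/(2\log_2Q+10)$ with probability at least $3/8$.*

## 6 Relation to other bounds

With $\varepsilon$ equal to the best fit error, the first bound in Theorem 1 is smaller than (1) by the factor $1+\beta\ge2$. The second can be of smaller order in $\varepsilon$. The following example shows that no sharper analysis of (LSALP) could give it.

Take an MDP with positive gaps and optimal average cost $\bar\lambda$, whose differential cost is in the span of $\Phi$. Add to the state a bit $z$, redrawn independently in each period and equal to 1 with probability $1/3$. Add $\varepsilon z$ to the cost, and let the basis ignore $z$. The gaps are unchanged, (3) holds with $\psi=\mathbf 1$, and $\lambda^*=\bar\lambda+\varepsilon/3$.

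Let $y=T\Phi r-\Phi r$ in the original MDP, so that $\pi^*y\le\bar\lambda$. After $s$ is eliminated, the objective of (LSALP) is

$$\pi^*(y+\varepsilon z)-\pi^*|y+\varepsilon z-\lambda|\ \le\ \pi^*y-\tfrac13\pi^*|y-\lambda|\ \le\ \bar\lambda .$$

The value $\bar\lambda$ is attained, and attaining it forces $\lambda=\bar\lambda$. So the error of (LSALP) is exactly $\varepsilon/3$. The error in Theorem 1 is at most $\eta$ once $4L\varepsilon<\min_x\Gamma(x)$.

The two methods do use different information. (LSALP) needs $\pi^*$, but it does not need $\varepsilon$ or $\psi$. With exactly that information, a smaller and localized bound follows from changing one coefficient.

**Proposition 1** *Let $V$ be the optimal objective value of (LSALP) with $2\pi^*s$ replaced by $\pi^*s$. For every $\psi\ge1$ and $\varepsilon$ satisfying (3),*

$$0\le\lambda^*-V\le\pi^*\big(\varepsilon P_{u^*}\psi+\varepsilon\beta\psi-\Gamma\big)^+\le\varepsilon(1+\beta)\,\pi^*\psi .$$

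**Proof.** For fixed $r$, optimizing over $\lambda$ and $s$ gives $\pi^*(T\Phi r-\Phi r)$. With $e=\Phi r-h^*$, stationarity gives

$$\lambda^*-\pi^*(T\Phi r-\Phi r)=\sum_x\pi^*(x)\max_a\big[(P_{u^*}e)(x)-(P_ae)(x)-\Delta(x,a)\big].$$

The bracket is zero for $a=u^*(x)$, so $V\le\lambda^*$. For $r=r^\circ$ and any other action, the bracket is at most $(\varepsilon P_{u^*}\psi+\varepsilon\beta\psi-\Gamma)(x)$. The last inequality of the proposition follows from $\Gamma\ge0$ and $\pi^*P_{u^*}=\pi^*$. ■

Later work on ALP gives guarantees of other kinds. The discounted bounds of Lakshminarayanan et al. [12] are of first order in the best fit error. Li et al. [14] choose state-relevance weights adaptively and obtain an a posteriori discounted performance bound. For average cost, Abbasi-Yadkori et al. [1] and Bas-Serrano and Neu [2] require a basis for stationary distributions.

The closest uses of gaps are in reinforcement learning. Farahmand [10] shows that a margin condition makes the loss of a greedy policy superlinear in the error of a given value estimate. Here no accurate estimate is given, and the quantity being estimated is $\lambda^*$. Du et al. [9] recover an optimal policy from an inexact action-value basis in deterministic finite horizon systems with a uniform gap. Chen and Jiang [4] use a uniform gap, data covering the optimal policy, and a function class for its density ratio. Theorem 1 allows stochastic transitions and arbitrary gaps, and it needs only a basis for $h^*$.

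## 7 Extensions and open questions

Knowledge of $\varepsilon$ can be traded for knowledge of a function $f$ that bounds the error whenever (3) holds. One example is $2\varepsilon$ times a bound on $\pi^*\psi$, and another is (9). Following Lepskii [13], run the method for a decreasing list of values of $\varepsilon$, the first of which satisfies (3). Intersect the intervals $[\hat\lambda-f(\varepsilon),\hat\lambda]$ in order, stopping before the intersection becomes empty. The values satisfying (3) come first, and their intervals all contain $\lambda^*$. So any remaining point has error at most $f(\varepsilon)$ for the smallest such $\varepsilon$ on the list.

We do not know whether the factor $L=O(K)$ in the definition of a near tie is necessary. It is absent from Proposition 1. We have also not bounded the performance of the greedy policy when near ties are present. Finally, countable state spaces would require integrability conditions in place of the bound $B$ and the scaling of $\Phi$.

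## Appendix: Proofs of Lemmas 2 and 4 and Theorems 3 and 4

**Proof of Lemma 2.** Each cut uses a constraint $f(r)\ge0$, with $f$ affine and $\max_{\mathcal E}f>(2K+1)f(c)$. In steps 1 and 3 this holds because $f(c)<0$. If $f$ is constant, it is negative and the search ends.

Otherwise, choose coordinates $y$ in which $\mathcal E$ is the unit ball and $f=f(c)+\sigma y_1$ with $\sigma>0$. Then $f(c)<\sigma/(2K)$, so $f\ge0$ implies $y_1\ge-\kappa$, where $\kappa=1/(2K)$. With $\omega=1/(K+2)$, the new ellipsoid is

$$\|y\|_2^2+\omega(y_1+\kappa)(y_1-1)\le1. \tag{13}$$

It contains every point of the ball with $y_1\ge-\kappa$. Completing the square shows that the squared ratio of the new volume to the old is

$$\frac1{1+\omega}\Big(1+\omega\kappa+\frac{\omega^2(1-\kappa)^2}{4(1+\omega)}\Big)^K .$$

Its logarithm is at most $K(\omega\kappa+\omega^2/4)-\omega+\omega^2/2=-\omega/4$. Each cut therefore multiplies the volume by at most $e^{-1/(8(K+2))}$. After $N$ cuts the volume would be less than that of a ball of radius $\eta/32$.

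The ball of radius $\eta/32$ about $r'$ lies in the initial ellipsoid and in the box of step 1. By (5), each of its points has $b_{(\lambda,r)}\ge b_{\theta'}$, and so survives every cut in steps 2 and 3. The search can therefore neither empty the ellipsoid nor make $N$ cuts, and it must accept.

At that time $r'\in\mathcal E$ and step 2 has been passed. Hence $\ell_{\theta'}\le\ell_{(\lambda,r')}\le(2K+1)\ell_\theta$. ■

**Proof of Lemma 4.** Write $b^*(x)=b_\theta(x,u^*(x))$. By greediness and the definition of $v$,

$$b^*\ge W_0\ge-M-v,\qquad W_j\ge-M-v. \tag{14}$$

Let $\Lambda=2M(1+j(q-1))$, and note that $\Lambda+2M\le3jqM$.

*Blocks under the optimal policy.* Consider a block of level $1\le k\le j$ at a moment when it is about to take a step. What remains of it is that step, taken from a state in $G_0$, and at most $q-1$ further blocks of each level $i<k$. Each such block, if started, starts in $G_i$. By (10) and the strong Markov property, the conditional expectation of the remaining sum of $b_\theta$ is at most $\Lambda$.

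Now apply the rules of a level $k$ block to the chain driven by $u^*$. *Interrupt* the block if it is about to take a step from a state in $D'$. Every earlier step is from $G_0\setminus D'$, where $u=u^*$, so until then the trajectory has the same law as under $u$. Consequently, from initial state $x$,

$$E\big[\text{sum of }b^*\text{ until the block ends or is interrupted}\big]\ge W_k(x)-\Lambda\Pr(\text{interrupted}). \tag{15}$$

*Cycles.* Divide the trajectory of $u^*$ into cycles. A cycle starting in $D'$ consists of one step. A cycle starting at $x\notin D'$ proceeds as follows.

- Run a level $j$ block. It completes, aborts or is interrupted, with probabilities $p_1,p_2,p_3$. If it completes, the cycle ends.
- If it aborts, it does so at a state $y\notin G_k$ for some $k<j$, and $W_k(y)>M$ by (10). If $k=0$, take one step, for which $b^*(y)\ge W_0(y)>M$. If $k\ge1$, run one level $k$ block from $y$. Unless this block is interrupted, the cycle then ends.
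- After an interruption of either block, take one step and end the cycle.

A block with $W_k(y)>M>0$ cannot end before attempting a step. So every cycle has between 1 and $2n+1$ steps.

For a cycle from $x\notin D'$, let $J$ be the event of an interruption and $x'$ the state where it occurs. By (14) and (15), the expected sum of $b^*$ over the cycle is at least

$$-M-v(x)+Mp_2-\Lambda\Pr(J)-E\big[(M+v(x'))\mathbf 1_J\big].$$

Since $1-p_2=p_1+p_3$ and $p_3\le\Pr(J)$, this is at least

$$-Mp_1-(\Lambda+2M)\Pr(J)-v(x)-E[v(x')\mathbf 1_J]. \tag{16}$$

Define

$$F=b^*+M/n+(\Lambda+2M)\mathbf 1_{D'}+v .$$

The three added terms compensate for (16). A completed level $j$ block has $n$ steps, so the term $M/n$ contributes at least $Mp_1$. On $J$, the cycle contains a step from $x'\in D'$. That step is not the first, because $x\notin D'$, so both $v(x)$ and $v(x')$ are collected. Thus the expected sum of $F$ over the cycle is nonnegative. By (14), the same holds for a one-step cycle from $D'$.

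Start the chain from $\pi^*$. The sum of $F$ over all cycles beginning before time $t$ has nonnegative expectation. It differs from the sum over the first $t$ steps by at most $(2n+1)\|F\|_\infty$. Dividing by $t$ and letting $t\to\infty$ gives $\pi^*F\ge0$. By (4), this proves the lemma. ■

**Proof of Theorem 3.** Put $\zeta=\eta/12$ and $\xi=\eta/(204\,CnB)$. Modify the construction in four ways.

- In LP($\mathcal C$), impose $\ell_\theta\ge0$ only at $N_1$ states drawn from $\nu$ at the outset. All constraints in $\mathcal C$ are kept.
- In each iteration of a search, apply steps 2 and 3 only at $N_2$ fresh draws from $\nu$.
- In each iteration, let $\widetilde W_k(x)$ be the mean sum of $b_\theta$ over $N_3$ independent level $k$ blocks from $x$. Take $G_k=\{\widetilde W_k\le3M/2\}$.
- In step 3, use the constraint $\widetilde W_j(x)+2\varepsilon\psi(x)+\zeta\ge0$. With the simulated trajectories held fixed, it is linear in $\theta$ and nondecreasing in $b_\theta$.

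For the analysis, regard $\widetilde W_k$ as computed at all states, one level at a time. Computing values only when needed, and storing them for the rest of the iteration, gives the same law. We use three events.

First, number the actions $1,\dots,A$, repeating an action where there are fewer. For each $a$, the functions $\ell_\theta(\cdot,a)$ lie in a space of dimension at most $K+2$. The sets $\{x:\ell_\theta(x,a)<0\}$ therefore have VC dimension at most $K+2$. For a class of VC dimension $d$, a sample of size $O(t^{-1}(d\log(1/t)+\log(1/\delta')))$ meets every set of probability greater than $t$, except with probability $\delta'$ [3]. Choose $N_1$ accordingly, with $t=\xi/A$ and $\delta'=\delta/(3A)$. Except with probability $\delta/3$, every feasible point of the sampled LP then has $\ell_\theta\ge0$ outside a set of states of $\nu$-measure at most $\xi$.

Second, take $N_2=\lceil\xi^{-1}\ln(3IN/\delta)\rceil$. Except with probability $\delta/3$, at every accepted point the states that would fail step 2 or 3 have $\nu$-measure at most $\xi$.

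Third, as long as $\theta^\circ$ remains feasible, every search has $|\lambda|\le5B$. Then $|b_\theta|\le11B$ at $\theta^\circ$ and at each center that passes step 1. Apply Hoeffding's inequality at these two points, conditionally on the past and on the lower level sets. Take a union bound over states, levels and iterations, up to the first failure. With

$$N_3=O\big((nB/\zeta)^2\log(3jIN|\mathcal S|/\delta)\big),$$

all the empirical means are within $\zeta$ of their expectations at both points, except with probability $\delta/3$. Then (10) holds because $\zeta\le M/2$, and $\theta^\circ$ satisfies every added constraint by Lemma 1.

Suppose all three events occur. Then $\hat\lambda\ge\lambda^*$. If $\hat\lambda>\lambda^*+\eta$, the proofs of Lemmas 2 and 3 still give an accepted point $\theta$ with $\hat\lambda-\lambda^*\le3(\lambda-\lambda^*)$.

Let $X$ be the set of states where $\theta_{i+1}$ violates a one-step constraint or where $\theta$ would fail step 2 or 3. Then $\pi^*(X)\le2C\xi$. Outside $X$, the same proofs give $\Delta\le L\ell_\theta$, and also $\min\{W_0,W_j\}\ge-2\varepsilon\psi-2\zeta$. Hence

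$$D'\subseteq D_m\cup X,\qquad v\le2\varepsilon(\psi-m)^++2\zeta+11nB\,\mathbf 1_X .$$

Since $jq\le n$ and $M\le2B$, the bound of Lemma 4 exceeds the one used for Theorem 2 by at most $2\zeta+34CnB\xi=\eta/3$. Multiplying by 3 gives (11).

Finally, a level $k+1$ block requires at most $q(N_3+1)$ level $k$ blocks, counting the membership tests. A level $j$ block therefore takes at most $n(N_3+1)^j$ queries. The total is $O\big(N_1+INN_2\,n(N_3+1)^{j+1}\big)=Z^{O(j)}$. ■

**Proof of Theorem 4.** Let $H=\lceil\log_2(8Q)\rceil$. The states are a hub and $8Q^2$ pairs of binary trees of depth $H$. Each tree has a uniformly random *designated* leaf, and one uniformly random tree in each pair is *marked*. These choices are independent. The designated leaf of a marked tree costs 0, and every other state costs $\varepsilon$.

At an internal node, the two actions move to the two children. Every leaf returns to the hub. From the hub, with probability $\mu=p/((1-p)(H+1))$ the chain moves to the root of the *live* tree in a uniformly random pair, and otherwise it stays. In case 1 the marked trees are live. In case 0 the unmarked trees are live.

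Let $d=\varepsilon p/(H+1)$ in case 1 and $d=0$ in case 0. Set $h^*=0$ at the hub. At a node of depth $k$, set

$$h^*=(H+1-k)d-\varepsilon\,\mathbf 1\{\text{the node's subtree has a leaf of cost }0\}.$$

Substitution verifies Bellman's equation with $\lambda^*=\varepsilon-d$, and $\|h^*\|_\infty\le\varepsilon$.

Let $u^*$ head for the designated leaf. Then $\pi^*$ gives mass $1-p$ to the hub and spreads mass $p$ uniformly over the root-to-designated-leaf paths of the live trees. Let $\nu$ give mass $1-p$ to the hub and spread mass $p$ uniformly over these paths in all trees. In both cases $\pi^*\le2\nu$ and $\pi^*\{\Gamma<\infty\}\le p$.

We couple the two cases. Draw in advance a list of $Q$ pairs for the samples from $\nu$, and a list of $Q$ pairs for transitions from the hub. Use the same lists, designated leaves and other sampling randomness in both cases, and the same internal randomness for the algorithm. For pairs on the first list, use the same marked tree in both cases. For all other pairs, use the same live tree. Each case then has the correct law.

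The two runs receive identical answers unless the lists intersect, or the algorithm visits a designated leaf in a pair that is not on the first list. The lists intersect with probability at most $Q^2/(8Q^2)=1/8$. For the other event, consider the run in which all leaves of such pairs report cost $\varepsilon$. This run is independent of their designated leaves, so it visits one with probability at most $Q2^{-H}\le1/8$.

The estimates in the two cases therefore coincide with probability at least $3/4$. The two values of $\lambda^*$ differ by $\varepsilon p/(H+1)$. So in one case, and hence for one instance, the error is at least $\varepsilon p/(2H+2)$ with probability at least $3/8$. Since $H+1\le\log_2Q+5$, the theorem follows. ■

## References

[1] Y. Abbasi-Yadkori, P.L. Bartlett, and A. Malek, *Linear programming for large-scale Markov decision problems*, arXiv:1402.6763, 2014.

[2] J. Bas-Serrano and G. Neu, *Faster saddle-point optimization for solving large-scale Markov decision processes*, arXiv:1909.10904, 2019.

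[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM **36** (1989), 929–965.

[4] J. Chen and N. Jiang, *Offline reinforcement learning under value and density-ratio realizability: The power of gaps*, arXiv:2203.13935, 2022.

[5] D.P. de Farias and B. Van Roy, *The linear programming approach to approximate dynamic programming*, Oper. Res. **51** (2003), 850–865.

[6] D.P. de Farias and B. Van Roy, *On constraint sampling in the linear programming approach to approximate dynamic programming*, Math. Oper. Res. **29** (2004), 462–478.

[7] D.P. de Farias and B. Van Roy, *A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees*, Math. Oper. Res. **31** (2006), 597–620.

[8] V.V. Desai, V.F. Farias, and C.C. Moallemi, *Approximate dynamic programming via a smoothed linear program*, Oper. Res. **60** (2012), 655–674.

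[9] S.S. Du, J.D. Lee, G. Mahajan, and R. Wang, *Agnostic Q-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity*, arXiv:2002.07125, 2020.

[10] A.-m. Farahmand, *Action-gap phenomenon in reinforcement learning*, Advances in Neural Information Processing Systems 24, 2011.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.

[12] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári, *A linearly relaxed approximate linear program for Markov decision processes*, arXiv:1704.02544, 2017.

[13] O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.

[14] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian, *Dual-based weight selection for approximate linear programming*, arXiv:2608.24629, 2026.

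[15] M. Petrik and S. Zilberstein, *Constraint relaxation in approximate linear programs*, Proceedings of the 26th International Conference on Machine Learning, 2009, pp. 809–816.

[16] M.L. Puterman, *Markov decision processes: Discrete stochastic dynamic programming*, Wiley, New York, 1994.

[17] P. Schweitzer and A. Seidmann, *Generalized polynomial approximations in Markovian decision processes*, J. Math. Anal. Appl. **110** (1985), 568–582.

[18] M.H. Veatch, *Approximate linear programming for average cost MDPs*, Math. Oper. Res. **38** (2013), 535–544. Theorem numbers refer to the revision of June 8, 2011.

[19] Y. Wang, B. O'Donoghue, and S. Boyd, *Approximate dynamic programming via iterated Bellman inequalities*, Internat. J. Robust Nonlinear Control **25** (2015), 1472–1496.

[20] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári, *On query-efficient planning in MDPs under linear realizability of the optimal state-value function*, arXiv:2102.02049, 2021.
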